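# The Minimax Error Exponent of Fixed Budget Multi-task Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Pure exploration, Fixed budget, Linear bandits, Minimax rates

## Summary

A learner plays $M$ linear bandits in $\mathbb R^d$ for $n$ rounds and must then name the best arm of each. The reward parameters lie in an unknown subspace of dimension $k$. Mukherjee, Xie and Nowak (2025) give sufficient conditions for the error to decay as fast as if this subspace were known. We determine the minimax error exponent up to absolute constants, including when that rate is out of reach.

## Contribution(s)

1. We prove a lower bound with a new term for the unknown representation. Its exponent is quadratic in $n$ before it becomes linear.
   *Context:* The representation term in the bounds of Mukherjee et al. (2025) is $\exp(-Mn/\log_2 d)$, which has no quadratic regime.
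2. We give an algorithm with a matching exponent. It needs no eigenvalue assumption, no diversity assumption and no relation between $M$ and $d$.
   *Context:* Theorem 2 of Mukherjee et al. (2025) assumes all three.
3. For diverse tasks, minimum gap $\Delta$ and $k\lesssim\sqrt d$, we show that the known-subspace rate holds in the worst case exactly when $M\gtrsim d$ and $Mn\gtrsim kd^2/\Delta^2$, ignoring logarithms.
   *Context:* The earlier condition requires at least $Mn\gtrsim k^4d^4/\Delta^2$.

## Abstract

We study fixed budget best arm identification in $M$ linear bandits with a shared rank $k$ representation and $n$ pulls per task. Let $H$ bound the hardness $H_{2,\mathrm{lin}}$, and let $\mu$ be the inverse diversity constant. We show that the minimax error exponent has order

$$\min\left\{\frac{n}{H\log k},\ \ \frac{nk}{dH}+\min\Big\{\frac{Mn}{\mu dH},\ \frac{Mn^2}{(\mu dH)^2}\Big\}\right\}.$$

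The bounds are non-asymptotic and hold for $n\gtrsim d+k\log k$. With $A$ arms, they agree up to absolute constants once the exponent exceeds a multiple of $\log(MA)+k^2\log^3k/d$. The algorithm does not estimate the feature extractor. It greedily selects $O(k\log k)$ anchor arms and predicts all rewards from theirs.

## 1 Introduction

Multi-task representation learning (MTRL) aims to replace the ambient dimension $d$ of a bandit problem by a latent dimension $k$. For a single task with a fixed budget, optimal design and halving give an error exponent of order $n/(H_2\log d)$, where $H_2$ depends on the $d$ best arms (Yang & Tan, 2022; see also Azizi et al., 2022). If the representation were known, the exponent would be $n/(H\log k)$, with $H$ depending on the $k$ best arms. We call this the *oracle rate*.

Mukherjee et al. (2025) introduced the fixed budget MTRL problem. Their main result, Theorem 2, states the error bound

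$$\widetilde O\Big(e^{-Mn/\log_2d}+Me^{-n/(H\log_2k)}\Big)\qquad\text{if}\qquad Mn\gtrsim\frac{L_x^4k^2d^2(\rho^E)^2\log^2(2d)}{\omega^2\Delta^2}.\tag{1}$$

Here $L_x$ bounds the arm norms and $\rho^E$ is the value of the E-optimal design. The theorem assumes diverse tasks, $M\gg d$, and a latent design matrix with smallest eigenvalue at least $\omega$. When $L_x=1$, taking traces gives $\rho^E\ge d$ and $\omega\le1/k$. So (1) asks for at least $k^4d^4/\Delta^2$ pulls.

The closest other result is for fixed confidence. Du et al. (2023) bound the cost of the representation by a term of order at least $k^4d^3/\Delta^2$. Their per-task term adapts to the geometry of the arms, which we do not attempt. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones. Applied here, their conversion inherits this representation cost and loses a logarithm of the budget in the exponent. It also needs the freedom to move pulls between tasks. Minimax rates for shared subspace estimation are known in supervised models (Cai et al., 2026), where the learner does not choose arms.

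> **How small can the probability of error be for given $n,M,d,k$, and when is the oracle rate attainable?**

We answer this question in three steps.

**1)** Theorem 1 is a lower bound for all algorithms.

**2)** Theorem 2 matches it. The guarantee holds task by task, and diversity enters only through the leverage score of the task.

**3)** Corollary 3 replaces the condition in (1) by a weaker one. For $k^2\log^3k\lesssim d$, the new condition is also necessary up to constants.

Several of our tools are known:

- Short linear representations of arms are the volumetric spanners of Hazan & Karnin (2016).
- Sampling a few chosen columns more heavily is familiar from adaptive matrix completion (Krishnamurthy & Singh, 2013).
- Our selection rule resembles the weak greedy method for reduced bases (Binev et al., 2011), with an ellipsoid in place of a span.
- Products of independent estimates are a standard way to estimate second moments (e.g., Kong et al., 2020).
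- The last stage is sequential halving (Karnin et al., 2013).
- The lower bound uses arm flipping (Audibert et al., 2010; Carpentier & Locatelli, 2016), random sign mixtures (Ingster & Suslina, 2003) and the vectors of DeVore (2007). A similar weak-signal regime occurs in singular subspace estimation (Cai & Zhang, 2018).

## 2 MTRL Fixed Budget Linear Bandit

### 2.1 Preliminaries

The arm set $\mathcal X$ has $A$ elements and spans $\mathbb R^d$. Task $m\in[M]$ has parameter $\theta_m=Bw_m$, where $B\in\mathbb R^{d\times k}$ and $2\le k\le d$. In each round $t\in[n]$, the learner pulls one arm $x_{m,t}$ in every task and observes $x_{m,t}^\top\theta_m+\eta_{m,t}$.

Order the pulls by round and then by task. Given the past, each noise variable satisfies $\mathbb E e^{\lambda\eta_{m,t}}\le e^{\lambda^2/2}$ for all $\lambda$. Each task has a unique best arm $x_m^*$, and the learner finally outputs arms $\hat x_m$. An *error* means that $\hat x_m\ne x_m^*$ for some $m$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

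This is the protocol of Mukherjee et al. (2025, Section 2.1). Their pseudocode divides $n$ among the tasks. We read $n$ in (1) as the number of rounds, since Theorem 1 rules out (1) when $n$ counts all pulls. We use none of their lemmas.

**Hardness.** Let $\Delta_{m,i}$ be the gap of the $i$-th best arm of task $m$. Define

$$H_m=\max_{2\le i\le k}\frac{i}{\Delta_{m,i}^2},\qquad H_{2,\mathrm{lin}}=\max_mH_m\le\frac{k}{\Delta^2},\qquad \Delta=\min_m\Delta_{m,2}.$$

**Leverage.** The *profile* of arm $x$ is $f_x=(x^\top\theta_m)_{m\in[M]}\in\mathbb R^M$. The profiles span a space $F$ of dimension at most $k$. Let $\Pi$ be the orthogonal projection onto $F$, and put $\mu_m=\max\{1,M\Pi_{mm}/k\}$. By Cauchy–Schwarz,

$$h(m)^2\le\frac{\mu_mk}{M}\|h\|^2\qquad\text{for all }h\in F.\tag{2}$$

Mukherjee et al. (2025, Assumption 2.1) assume, with $R=1$ and $\mu=1/c_0$, that

$$\max_m\|w_m\|\le R,\qquad \frac1M\sum_mw_mw_m^\top\succeq\frac{R^2}{\mu k}I_k.\tag{3}$$

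This implies $\mu_m\le\mu$ for all $m$. Indeed, taking traces gives $\mu\ge1$. Also, every $h\in F$ has the form $(v^\top w_m)_m$, so $h(m)^2\le R^2\|v\|^2\le\mu k\|h\|^2/M$.

Let $\mathcal P(H,\mu)$ be the class of instances with $H_m\le H$ and $\mu_m\le\mu$ for all $m$. Our results involve two exponents:

$$\mathcal E_{\rm or}(H)=\frac{n}{H\log_2k},\qquad \mathcal E_{\rm rep}(H,\mu)=\frac{nk}{dH}+M\min\{\alpha,\alpha^2\},\qquad\text{where }\alpha=\frac{n}{\mu dH}.$$

### 2.2 Lower Bound for Linear Fixed Budget MTRL

**Theorem 1 (Lower Bound).** *Let $d\ge100$, $2\le k\le d/2$, $M\ge2k$, $\mu\ge240$ and $H>0$. There is an arm set with $A\le d^2$ such that, for every $n$ and every algorithm, some instance in $\mathcal P(H,\mu)$ with standard Gaussian noise has*

$$\mathbb P(\text{error})\ge\tfrac18\Big[e^{-C\mathcal E_{\rm or}(H)}+e^{-C\mathcal E_{\rm rep}(H,\mu)}\Big].$$

**Discussion 1.** The summand $nk/(dH)$ in $\mathcal E_{\rm rep}$ is what a task can learn by itself. The summand $M\min\{\alpha,\alpha^2\}$ is what the other tasks can tell it. When $\alpha<1$, those tasks cannot determine the sign of their own coefficient on a hidden direction. Each then contributes only $\alpha^2$.

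The proof uses two families of instances, and each satisfies (3) with a single value of $R$. Multiplying the arms by $R$ and dividing the parameters by $R$ gives the normalization of Mukherjee et al. (2025).

**Proof (Overview):** The first family raises one of $k$ arms in one task. The second hides a direction among about $d^2$ nearly orthogonal arms. This direction is strong in one task and weak, with random signs, in many others. Details are in Appendix A.1.

### 2.3 Proposed Algorithm FB-Anchor

The inputs are $\mathcal X$, $M$, $k$ and $n$. Set

$$p=\lceil\log_2k\rceil,\qquad s=20kp,\qquad n_1=\Big\lfloor\frac n{16d}\Big\rfloor,\qquad n_2=\Big\lfloor\frac n{16s}\Big\rfloor.$$

#### 2.3.1 Stage 1: Surveying all arms

Lemma A.1 provides arms $v_1,\dots,v_{2d}$ such that every arm can be written as $x=\sum_ib_i(x)v_i$ with $\|b(x)\|\le1$. Every task pulls each $v_i$ exactly $n_1$ times. Let $\bar r_i\in\mathbb R^M$ be the vector of average rewards, and set $y_x=\sum_ib_i(x)\bar r_i$. Repeat with fresh pulls to obtain a second estimate $y'_x$ of $f_x$.

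#### 2.3.2 Stage 2: Selecting anchors

Suppose anchors $z_1,\dots,z_t$ have been chosen, and let $a_i,a_i'\in\mathbb R^M$ be two estimates of $f_{z_i}$. Define

$$\widehat D_t(x)=\min_{\beta\in\mathbb R^t,\ \|\beta\|\le1}\Big\langle y_x-\sum_{i\le t}\beta_ia_i,\ \ y'_x-\sum_{i\le t}\beta_ia'_i\Big\rangle,\tag{4}$$

with $\widehat D_0(x)=\langle y_x,y_x'\rangle$. This is a trust-region problem in $t$ variables. For $t=1,\dots,s$:

1. Choose $z_t\in\arg\max_x\widehat D_{t-1}(x)$. Repetitions are allowed.
2. Pull $z_t$ in every task for two blocks of $n_2$ rounds. Let $a_t$ and $a_t'$ be the block averages.

Let $\beta(x)$ be a minimizer in (4) for $t=s$. Then pull each $z_t$ for a third block of $n_2$ rounds, with averages $a_t''$. The predicted profile is $\hat f_x=\sum_t\beta_t(x)a''_t$.

#### 2.3.3 Stage 3: Per task arm elimination

Let $K=2^{p-1}$, so that $k/2\le K\le k-1$. Task $m$ starts with the union of two lists: its top $K$ arms by $y_x(m)$, and its top $K$ arms by $\hat f_x(m)$.

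For $j=K,K/2,\dots,1$, the task pulls each active arm $\lfloor n/(4pj)\rfloor$ times. It keeps the $j$ arms with the highest averages in that phase. The last remaining arm is $\hat x_m$.

The three stages use at most $n/4$, $n/4$ and $n/2$ rounds.

### 2.4 Probability of error

**Theorem 2.** *Let $n\ge16\max\{d,s\}$ and $L_0=k^2(\log_2k)^3/d$. For every arm set, every instance and every task $m$, FB-Anchor satisfies*

$$\mathbb P(\hat x_m\ne x_m^*)\le CA\Big[e^{-c\,\mathcal E_{\rm or}(H_m)}+e^{L_0-c\,\mathcal E_{\rm rep}(H_m,\mu_m)}\Big].$$

*In particular, on $\mathcal P(H,\mu)$,*

$$\mathbb P(\text{error})\le CMA\Big[e^{-c\,\mathcal E_{\rm or}(H)}+e^{L_0-c\,\mathcal E_{\rm rep}(H,\mu)}\Big].$$

**Corollary 3 (Oracle rate).** *There is an absolute constant $C_0$ with the following property. Let $n\ge16\max\{d,s\}$, and suppose that*

$$M\ge\frac{\mu d}{\log_2k}\qquad\text{and}\qquad Mn\ge C_0(1+L_0)\frac{\mu^2d^2H}{\log_2k}.\tag{5}$$

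*Then $\mathbb P(\text{error})\le CMA\exp\big(-cn/(H\log_2k)\big)$ on $\mathcal P(H,\mu)$.*

**Discussion 2.** *Tightness.* Fix $A\ge d^2$. Let $P^*$ be the minimax error over $\mathcal P(H,\mu)$ for the worst set of at most $A$ arms, and put $\mathcal E=\min\{\mathcal E_{\rm or},\mathcal E_{\rm rep}\}$. Under the hypotheses of both theorems,

$$c\,\mathcal E-\log(CMA)-L_0\ \le\ \log(1/P^*)\ \le\ C\mathcal E+\log8.$$

Equivalently, let $L=\log(1/\delta)\ge C(\log(MA)+L_0)$. Apart from the floor $16\max\{d,s\}$, the number of rounds needed for error $\delta$ has order

$$H\left[L\log k+\min\Big\{\frac{dL}{k},\ \mu d\Big(\sqrt{\frac LM}+\frac LM\Big)\Big\}\right].$$

When $d/(k\log k)$ is large, $\mathcal E_{\rm rep}\gtrsim\mathcal E_{\rm or}$ forces both $M\alpha\gtrsim\mathcal E_{\rm or}$ and $M\alpha^2\gtrsim\mathcal E_{\rm or}$. For $L_0=O(1)$, these are the two conditions in (5), so neither can be weakened.

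*Comparison with (1).* For constant $\mu$ and $L_0=O(1)$, the required $Mn$ falls by a factor of order at least $k^3d^2$. The quantities $\omega$, $\rho^E$ and $L_x$ disappear. The two side conditions of Theorem 2 have counterparts in Mukherjee et al. (2025). Their estimator needs at least $d$ pulls per task to be defined. Their first elimination phase has a prefactor $A/k$ (their Lemma A.17), which their final bound omits.

*Without diversity.* Since $\sum_m\Pi_{mm}\le k$, fewer than $M/\mu$ tasks have $\mu_m>\mu$, for any $\mu\ge1$. Thus, in every instance, most tasks enjoy the guarantee of a diverse instance.

**Proof (Overview):**

**Step 1 (Noise).** The score (4) estimates the squared distance from $f_x$ to the ellipsoid generated by the anchor profiles. Its error is controlled by a single random variable $\Gamma$ (Lemma A.3).

**Step 2 (Anchors).** In dimension $k$, approximate farthest-point selection can continue for only $O(k\log k)$ steps, however ill-conditioned the points are (Lemma A.4). So every profile is approximated to squared error $28\Gamma$ (Lemma A.5).

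**Step 3 (Elimination).** Inequality (2) turns this into a bound for each task, and halving finishes the identification.

**Technical challenge:** An operator norm bound on a $d\times d$ moment matrix would add $d$ to the confidence level $L$. A union bound over anchor sets would add $s\log A$. Either loses the sharp threshold. We avoid both because anchor noise is indexed by the time block in which it is collected, so $\Gamma$ involves no maximum over possible anchor sets.

## 3 MTRL Fixed Budget Bilinear Bandit

Suppose the mean reward of a pair $(x,z)\in\mathcal X\times\mathcal Z$ is $x^\top B_1S_mB_2^\top z$, with $S_m\in\mathbb R^{k_1\times k_2}$. Vectorizing gives a linear instance. Theorem 2 then applies with $d=d_1d_2$, $k=k_1k_2$ and $A=|\mathcal X||\mathcal Z|$.

A rank bound $r$ on $S_m$ cannot reduce $k_1k_2$ in general. Take standard bases as arms, let $B_1,B_2$ be coordinate embeddings, and let $S_1=\Delta e_ie_j^\top$. Under the reference $S_1=0$, some pair $(i,j)\in[k_1]\times[k_2]$ is output with probability at most $1/2$ and has at most $n/(k_1k_2-1)$ expected pulls. By (6) below, the error on that instance is at least $\frac14\exp(-n\Delta^2/(k_1k_2-1))$. Hence an exponent governed by $(k_1+k_2)r$, as in Theorem 3 of Mukherjee et al. (2025), cannot hold uniformly over arm sets.

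## 4 Conclusions and Future Directions

We determined the minimax error exponent of fixed budget linear MTRL, and with it the conditions for the oracle rate. Three questions remain open here: the optimal prefactor, budgets below the order of $d$ pulls per task, and the exact rate when $k\gg\sqrt d$ and $\log(1/\delta)\ll L_0$.

## A Appendix

The design of Stage 1 comes from the classical exchange argument (see Madan et al., 2019).

**Lemma A.1.** *There are $v_1,\dots,v_{2d}\in\mathcal X$, not necessarily distinct, such that every $x\in\mathcal X$ equals $\sum_ib_i(x)v_i$ with $\|b(x)\|\le1$.*

*Proof.* Choose the $v_i$ to maximize $\det V$, where $V=\sum_iv_iv_i^\top$. Write $\tau(x)=x^\top V^{-1}x$. Replacing $v_i$ by $x$ multiplies the determinant by

$$(1-\tau(v_i))(1+\tau(x))+(v_i^\top V^{-1}x)^2\le1.$$

Sum over $i$ and use $\sum_i\tau(v_i)=d$. This gives $d(1+\tau(x))\le2d$. Now take $b_i(x)=v_i^\top V^{-1}x$, so that $\|b(x)\|^2=\tau(x)\le1$. ∎

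### A.1 Lower bounds for Linear Bandits

For any event $G$, data processing gives $\mathrm{KL}(P\|Q)\ge P(G)\log(1/Q(G))-\log2$. Therefore

$$P(G)\ge\tfrac12\quad\Longrightarrow\quad Q(G)\ge\tfrac14e^{-2\,\mathrm{KL}(P\|Q)}.\tag{6}$$

**Proof of Theorem 1.** Put $\Delta_0=\sqrt{k/H}$. In each instance below, the columns of $B$ are an orthonormal basis for the span of the parameters.

**Step 1 (Arm set).** Let $q$ be the largest prime with $q^2\le d/2$. Then $q\ge7$, and $q^2>d/8$ by Bertrand's postulate. Identify $q^2$ of the last $d-k$ coordinates with $\mathbb F_q^2$. For each polynomial over $\mathbb F_q$ of degree at most three, take $q^{-1/2}$ times the indicator of its graph.

This gives a set $\mathcal U$ of $q^4$ unit vectors. Two distinct graphs share at most three points, so distinct vectors have inner product in $[0,3/q]\subset[0,1/2]$.

Let $\mathcal X$ consist of $e_1,\dots,e_k$, the set $\mathcal U$, and an orthonormal basis of the orthogonal complement of all these vectors. Then $A\le q^4+d\le d^2$. For every $x\in\mathcal X$ and $u$ uniform on $\mathcal U$,

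$$\mathbb E_u(x^\top u)^4\le\frac{81+1}{q^4}\le\Big(\frac{73}d\Big)^2,\qquad\text{and hence}\qquad\mathbb E_u(x^\top u)^2\le\frac{73}d.\tag{7}$$

**Step 2 (Oracle term).** Let $\delta_1=0$ and $\delta_i=\sqrt{i/H}$ for $2\le i\le k$. In the base instance, $\theta_1=\sum_{i\le k}(\Delta_0-\delta_i)e_i$. The other tasks have parameters $Re_i$ with $R=2\sqrt k\Delta_0$. Each $i\in[k]$ is used at least $\lfloor(M-1)/k\rfloor\ge M/(4k)$ times.

For $2\le i\le k$, instance $i$ adds $2\delta_ie_i$ to $\theta_1$. Arm $e_i$ becomes best, arm $e_1$ takes over the gap $\delta_i$, and all other gaps grow. Thus all these instances have $H_{2,\rm lin}\le H$. They satisfy (3), since $\|\theta_1\|^2\le(k+3)\Delta_0^2\le R^2$.

Let $P_0$ and $P_i$ be the laws of the transcript under the base instance and instance $i$. If $P_0(\hat x_1=e_1)<1/2$, the error on the base instance exceeds $1/2$.

Otherwise, let $T_i$ count the pulls of $e_i$ in task 1. Since $\sum_{i=2}^k1/i\ge\frac14\log_2k$, some $i\ge2$ has $i\,\mathbb E_0T_i\le4n/\log_2k$. For this $i$,

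$$\mathrm{KL}(P_0\|P_i)=2\delta_i^2\,\mathbb E_0T_i\le8\,\mathcal E_{\rm or}.$$

By (6), the error on instance $i$ is at least $\frac14e^{-16\mathcal E_{\rm or}}$.

**Step 3 (Hidden direction).** For each label $i\in[k-1]$, form

$$J=\Big\lfloor\frac{M-1}{2(k-1)}\Big\rfloor\ge\frac M{4k}$$

pairs of tasks from $\{2,\dots,M\}$, with all pairs disjoint. In the reference model, both tasks of a pair with label $i$ have parameter $2\Delta_0e_i$. Task 1 and any unpaired tasks have parameter $2\Delta_0e_1$. From now on, $P_0$ denotes the law under this model.

Let $I$ be the set of second members of the pairs, and put

$$\kappa^2=\frac{480\Delta_0^2}{\mu k}=\frac{480}{\mu H}\le\Delta_0^2.$$

For $u\in\mathcal U$ and $\chi\in\{\pm1\}^I$, instance $(u,\chi)$ adds $4\Delta_0u$ to $\theta_1$. It also adds $\chi_m\kappa u$ to $\theta_m$ for each $m\in I$. The best arm of task 1 is then $u$. All gaps of suboptimal arms are at least $\Delta_0$, so $H_{2,\rm lin}\le H$.

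The parameters lie in the span of $e_1,\dots,e_{k-1},u$, and $\|\theta_m\|^2\le R^2:=20\Delta_0^2$. Apply $a^2+(a+b)^2\ge(a^2+b^2)/3$ to each pair. Since $J(k-1)\ge M/8$,

$$\frac1M\sum_m\theta_m\theta_m^\top\succeq\frac{\Delta_0^2}{3k}\sum_{i<k}e_ie_i^\top+\frac{\kappa^2}{24}uu^\top.$$

Both coefficients are at least $R^2/(\mu k)$. So (3) holds for every $(u,\chi)$.

**Step 4 (Divergence from the mixture).** Let $P_u$ be the law of the transcript under instance $(u,\chi)$ with $\chi$ uniformly random. Write $\eta_{m,t}$ for the reward minus its reference mean. Put $\gamma_{1,t}=4\Delta_0x_{1,t}^\top u$, and $\gamma_{m,t}=\kappa x_{m,t}^\top u$ for $m\in I$. Define

$$S_m=\sum_t\gamma_{m,t}\eta_{m,t},\qquad V_m=\sum_t\gamma_{m,t}^2.$$

These are functions of $u$ and the transcript. Averaging the likelihood ratio over $\chi$ gives

$$\frac{dP_u}{dP_0}=e^{S_1-V_1/2}\prod_{m\in I}e^{-V_m/2}\cosh S_m.$$

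Let $\mathbb E$ average over $P_0$ and an independent uniform $u$. Then

$$\mathbb E_u\,\mathrm{KL}(P_0\|P_u)=\tfrac12\mathbb EV_1+\sum_{m\in I}\mathbb E\big[\tfrac12V_m-\log\cosh S_m\big].$$

By (7), the first term is at most $584\,nk/(dH)$.

Fix $m\in I$ and put $b=73\kappa^2/d$. By (7), $\mathbb EV_m\le nb$ and $\mathbb E\gamma_{m,t}^4\le b^2$. Let $\phi_t$ be the fourth moment of the $t$-th partial sum of $S_m$. Under $P_0$, each new $\eta_{m,t}$ is standard normal and independent of $u$, the past and the chosen arm. Cauchy–Schwarz therefore gives

$$\phi_t\le\phi_{t-1}+6b\sqrt{\phi_{t-1}}+3b^2\le\big(\sqrt{\phi_{t-1}}+3b\big)^2.$$

Hence $\mathbb ES_m^4\le9n^2b^2$. We also have $\mathbb ES_m^2=\mathbb EV_m$ and $\log\cosh y\ge\max\{0,\ y^2/2-y^4/12\}$. It follows that

$$\mathbb E\big[\tfrac12V_m-\log\cosh S_m\big]\le\min\{nb,(nb)^2\}.$$

Since $nb=73\cdot480\,\alpha$, we obtain $\mathbb E_u\mathrm{KL}(P_0\|P_u)\le C\mathcal E_{\rm rep}$.

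**Step 5 (Conclusion).** At most one $u$ has $P_0(\hat x_1=u)>1/2$. Among the others, some $u$ has divergence at most twice the average. By (6),

$$P_u(\hat x_1\ne u)\ge\tfrac14e^{-C\mathcal E_{\rm rep}}.$$

The same bound holds for at least one fixed $\chi$. Taking the worse of this instance and the one from Step 2 proves the theorem. ∎

### A.2 Linear Bandit Fixed Budget Proofs

Write $\psi(t)=\sqrt{Mt}+t$.

**Lemma A.2.** *Let $W,W'\in\mathbb R^M$ be random vectors whose $2M$ coordinates are deterministic linear forms in pairwise disjoint sets of noise variables. Suppose the coefficient vectors have norm at most $\sigma$ for $W$ and at most $\sigma'$ for $W'$. For a fixed unit vector $v$ and $t>0$, each of the events*

$$|\langle v,W\rangle|>\sigma\sqrt{2t},\qquad|\langle W,W'\rangle|>2\sigma\sigma'\psi(t)$$

*has probability at most $2e^{-t}$.*

*Proof.* List the noise variables in time order as $\eta_1,\eta_2,\dots$. Let $g_1,g_2,\dots$ be independent standard normals, independent of the experiment. Let $Q$ be a deterministic function that is affine in each variable separately.

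Write $Q(\eta_{\le i},g_{>i})=a+b\eta_i$, where $a$ and $b$ depend only on $\eta_{<i}$ and $g_{>i}$. Conditionally on these variables,

$$\mathbb Ee^{a+b\eta_i}\le e^{a+b^2/2}=\mathbb Ee^{a+bg_i}.$$

Replacing the variables from last to first gives $\mathbb Ee^{Q(\eta)}\le\mathbb Ee^{Q(g)}$.

Both inner products in the lemma are functions of this kind. The first claim is now the Gaussian Chernoff bound. For the second, if $\lambda^2\le1/2$, then

$$\mathbb E\exp\Big(\frac{\lambda\langle W,W'\rangle}{\sigma\sigma'}\Big)\le(1-\lambda^2)^{-M/2}\le e^{M\lambda^2}.$$

Apply Markov's inequality with $\lambda=\pm\min\{\sqrt{t/M},2^{-1/2}\}$, noting that $M|\lambda|+t/|\lambda|\le2\psi(t)$. ∎

Let $\xi_x=y_x-f_x$ and $\xi'_x=y'_x-f_x$. Let $N$ and $N'$ be the $M\times s$ matrices with columns $a_t-f_{z_t}$ and $a'_t-f_{z_t}$. Each entry of $N$ or $N'$ is an average of noise over a fixed block of rounds. It is thus a deterministic linear form in the noise, whichever anchors are selected.

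Put $\nu=\xi_x-N\beta$ and $\nu'=\xi_x'-N'\beta$, and define

$$\Gamma=\max_{x\in\mathcal X}\ \max_{\beta\in\mathbb R^s,\ \|\beta\|\le1}\Big\{\tfrac12\|\Pi(\nu+\nu')\|^2+|\langle\nu,\nu'\rangle|\Big\}.$$

**Lemma A.3.** *There is an absolute constant $C_1\ge1$ with the following property. If $s\le d\le n/16$ and $L\ge\max\{1,L_0\}$, then with probability at least $1-16Ae^{-L}$,*

$$\Gamma\le C_1\frac dn\big(k+L+\sqrt{ML}\big).$$

*Proof.* Put $\sigma^2=32d/n$ and $\rho=\sqrt{s/d}\le1$. The coordinates of $\xi_x$ and $\xi_x'$ have coefficient norm at most $n_1^{-1/2}\le\sigma$. For a fixed unit vector $\beta$, the coordinates of $N\beta$ and $N'\beta$ have coefficient norm $n_2^{-1/2}\le\rho\sigma$. The four objects $\xi_x,\xi_x',N,N'$ use disjoint rounds.

A unit sphere in dimension $j$ has a $1/4$-net of size at most $9^j$. The norm of a linear or bilinear form is at most twice its maximum over such nets (Vershynin, 2018, Sections 4.2 and 4.4). Since $\dim F\le k\le s$, Lemma A.2 gives

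$$\|\Pi\xi_x\|^2\le C\sigma^2(k+L),\qquad\|\Pi N\|^2\le C\rho^2\sigma^2(s+L),$$

$$|\langle\xi_x,\xi_x'\rangle|\le C\sigma^2\psi(L),\qquad\|N^\top\xi'_x\|\le C\rho\sigma^2\psi(s+L),\qquad\|N^\top N'\|\le C\rho^2\sigma^2\psi(s+L).$$

The same bounds hold with primed and unprimed objects exchanged. Each bound fails with probability at most $2e^{-L}$, and there are $5A+3$ of them. When all hold,

$$\Gamma\le C\sigma^2\big[k+\psi(L)+\rho\,\psi(s+L)\big].$$

Finally,

$$\rho\,\psi(s+L)\le\sqrt{M(s^2/d+L)}+\sqrt{s^3/d}+L.$$

Since $s\le40k\log_2k$, we have $s^2/d\le CL_0\le CL$ and $\sqrt{s^3/d}\le C\sqrt{kL_0}\le C(k+L)$. ∎

The next lemma is a determinant potential argument in which the regularization changes at every step. This keeps the condition number out of the bound.

**Lemma A.4.** *Let $h_1,\dots,h_s$ lie in a Euclidean space of dimension at most $k$. Put $E_0=\{0\}$, $E_t=\{\sum_{i\le t}\beta_ih_i:\|\beta\|\le1\}$ and $\delta_t=\operatorname{dist}(h_t,E_{t-1})$. Suppose that, for all $t,j\in[s]$,*

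$$\delta_t>0\qquad\text{and}\qquad\operatorname{dist}(h_j,E_{t-1})^2\le6\delta_t^2.$$

*Then $2^s\le(1+7s)^{2k}$.*

*Proof.* Work in the span of the $h_j$. Let $\Sigma_t=\sum_{i\le t}h_ih_i^\top$, and let $\lambda_i(t)$ be its $i$-th largest eigenvalue. The support function of $E_t$ is $v\mapsto\|v\|_{\Sigma_t}$. Fix $t$ and put $W=\Sigma_{t-1}+\delta_t^2I$.

Projecting $h_t$ onto $E_{t-1}$ yields a unit vector $v$ with

$$v^\top h_t=\|v\|_{\Sigma_{t-1}}+\delta_t\ge\|v\|_W.$$

By Cauchy–Schwarz, $h_t^\top W^{-1}h_t\ge1$. Therefore

$$\prod_i\frac{\lambda_i(t)+\delta_t^2}{\lambda_i(t-1)+\delta_t^2}=\frac{\det(W+h_th_t^\top)}{\det W}\ge2.\tag{8}$$

For every unit vector $v$ and every $j$, the hypothesis gives

$$(v^\top h_j)^2\le\big(\|v\|_{\Sigma_{t-1}}+\sqrt6\,\delta_t\big)^2\le7\|v\|_W^2.$$

So $\Sigma_s\preceq7sW$. Put $\tau_i=\lambda_i(s)/(7s)>0$, which does not depend on $t$. By monotonicity of eigenvalues,

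$$\lambda_i(t-1)+\delta_t^2\ge\max\{\lambda_i(t-1),\tau_i\}\ge\tfrac12\big(\lambda_i(t-1)+\tau_i\big).$$

Since $\lambda_i(t)\ge\lambda_i(t-1)$, the $i$-th factor in (8) is at most

$$1+2\,\frac{\lambda_i(t)-\lambda_i(t-1)}{\lambda_i(t-1)+\tau_i}\le\left(\frac{\lambda_i(t)+\tau_i}{\lambda_i(t-1)+\tau_i}\right)^2.$$

Multiply over $t$. The product telescopes to give $2^s\le\prod_i(1+\lambda_i(s)/\tau_i)^2\le(1+7s)^{2k}$. ∎

**Lemma A.5.** *For every realization of the noise and every arm $x$,*

$$\Big\|f_x-\sum_t\beta_t(x)f_{z_t}\Big\|^2\le28\,\Gamma.$$

*Proof.* Pad $\beta$ with zeros to length $s$, and put $h=f_x-\sum_i\beta_if_{z_i}\in F$. The objective in (4) equals

$$\langle h+\nu,h+\nu'\rangle=\|h\|^2+\langle h,\Pi(\nu+\nu')\rangle+\langle\nu,\nu'\rangle.$$

Hence

$$\tfrac12\|h\|^2-\Gamma\le\langle h+\nu,h+\nu'\rangle\le\tfrac32\|h\|^2+\Gamma.\tag{9}$$

Define $E_t$ as in Lemma A.4 with $h_t=f_{z_t}$, and let $D_t(x)=\operatorname{dist}(f_x,E_t)^2$. Minimizing (9) over $\beta$ gives $\frac12D_t-\Gamma\le\widehat D_t\le\frac32D_t+\Gamma$.

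Suppose that $\max_xD_s(x)>8\Gamma$. The sets $E_t$ increase, so for every $t\le s$ we have $D^*:=\max_xD_{t-1}(x)>8\Gamma$. The choice of $z_t$ gives

$$\tfrac32D_{t-1}(z_t)\ge\tfrac12D^*-2\Gamma\ge\tfrac14D^*>0.$$

Thus the hypotheses of Lemma A.4 hold. However, $k\le2^p$ and $p\le2^{p-1}$ imply

$$1+7s=1+140kp\le2^{2p+7}\le2^{9p}.$$

So $(1+7s)^{2k}\le2^{18kp}<2^s$, a contradiction.

Therefore $D_s(x)\le8\Gamma$ and $\widehat D_s(x)\le13\Gamma$ for all $x$. The left inequality in (9), applied at $\beta(x)$, gives $\|h\|^2\le28\Gamma$. ∎

**Proof of Theorem 2.** Fix a task $m$, and write $H=H_m$ and $\mu=\mu_m$. Put

$$\mathcal E_1=\frac{nk}{dH},\qquad\mathcal E_2=M\min\{\alpha,\alpha^2\},$$

so that $\mathcal E_{\rm rep}=\mathcal E_1+\mathcal E_2$.

**Step 1 (Ranking).** Let $1\le j\le k-1$, and consider a set of arms containing $x_m^*$. If all their means are estimated to within $\frac12\sqrt{j/H}$, then $x_m^*$ is among the top $j$. Otherwise, $j$ suboptimal arms would score at least as high as $x_m^*$. One of them has gap at least $\Delta_{m,j+1}>\sqrt{j/H}$, which is impossible.

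**Step 2 (Halving).** The phase that keeps $j$ arms has at most $2j$ active arms. Each is pulled at least $n/(8pj)$ times. By Step 1, this phase discards $x_m^*$ with probability at most $4je^{-n/(64pH)}$. Summing over the phases gives at most $8Ae^{-c\mathcal E_{\rm or}}$.

**Step 3 (The two lists).** Let $\pi$ be the probability that $x_m^*$ is in neither list. Put $\varepsilon=\sqrt{k/(8H)}\le\frac12\sqrt{K/H}$. By Step 1, a list contains $x_m^*$ whenever all estimates used to form it are accurate to within $\varepsilon$.

The error of $y_x(m)$ is sub-Gaussian with variance proxy $32d/n$. Hence

$$\pi\le2Ae^{-c\mathcal E_1}.\tag{10}$$

Now condition on all data collected before the third blocks of Stage 2. By (2) and Lemma A.5, the squared bias of $\hat f_x(m)$ is at most $28\Gamma\mu k/M$. This is at most $\varepsilon^2/4$ provided that

$$\Gamma\le\frac M{896\,\mu H}=\frac dn\cdot\frac{M\alpha}{896}.$$

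The remaining error is conditionally sub-Gaussian with variance proxy $32s/n$. It exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-c\mathcal E_{\rm or}}$. Therefore

$$\pi\le2Ae^{-c\mathcal E_{\rm or}}+\mathbb P\Big(\Gamma>\frac dn\cdot\frac{M\alpha}{896}\Big).\tag{11}$$

**Step 4 (Combining the bounds).** Let $c_1=1/(2688\,C_1)$. There are three cases.

*Case 1: $s>d$.* Then $\mathcal E_1\ge n/(20pH)\ge\mathcal E_{\rm or}/40$, so (10) suffices.

*Case 2: $k>c_1M\alpha$.* Then $\mathcal E_2\le M\alpha^2<k\alpha/c_1\le\mathcal E_1/c_1$, because $\mu\ge1$. Again (10) suffices.

*Case 3: $s\le d$ and $k\le c_1M\alpha$.* Put $L=c_1^2\mathcal E_2$. Each of $k$, $L$ and $\sqrt{ML}$ is at most $c_1M\alpha$. If $L\ge\max\{1,L_0\}$, Lemma A.3 bounds the last term of (11) by $16Ae^{-L}$. Otherwise $16Ae^{L_0-L}\ge1$. In both situations,

$$\pi\le2Ae^{-c\mathcal E_{\rm or}}+16Ae^{L_0-c_1^2\mathcal E_2}.$$

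Use this bound when $\mathcal E_2\ge\mathcal E_1$, and (10) otherwise.

Adding the bound from Step 2 proves the claim for task $m$. Both exponents are non-increasing in $H$ and $\mu$, so a union bound over tasks gives the claim on $\mathcal P(H,\mu)$. ∎

**Proof of Corollary 3.** We may assume $\mathcal E_{\rm or}\ge1$, since the bound is otherwise trivial. The first condition in (5) gives $M\alpha\ge\mathcal E_{\rm or}$. The second gives

$$M\alpha^2\ge C_0(1+L_0)\,\mathcal E_{\rm or}\qquad\text{and}\qquad M\alpha\ge C_0(1+L_0)\frac{\mu d}{\log_2k}\ge C_0L_0.$$

Take $C_0=\max\{1,2/c\}$, with $c$ from Theorem 2. Then $\mathcal E_{\rm rep}\ge\max\{\mathcal E_{\rm or},C_0L_0\}$, and so $c\,\mathcal E_{\rm rep}-L_0\ge c\,\mathcal E_{\rm or}/2$. Theorem 2 now gives the claim. ∎
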